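\documentclass{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nullitem}{\ensuremath{{\boldsymbol \emptyset}}}
\def\mconc{$M^{\natural}$-concave}
\def\mconcy{$M^{\natural}$-concavity}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\begin{frontmatter}
\title{Downward Demand-Flow by a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The demand-flow theorem of Segal-Halevi, Hassidim and Aumann (2016) says that a gross-substitute (equivalently, \mconc{}) agent who abandons an item whose price did not rise must take up an item with a smaller price-increase. As printed, the theorem fails when the agent has ties. We prove it for all prices, with ``take up'' meaning that the item is in the new demanded bundle and not in the old one. This gives the printed statement whenever the demands are unique. The proof is a single application of the inequality that defines \mconcy{}. A second short proof starts directly from the definition of gross-substitutes. Neither proof uses an outside result.
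\end{abstract}
\end{frontmatter}

\section{Introduction}
In a market for indivisible goods, a change in prices may lead an agent to replace one bundle by another. The \emph{gross-substitute (GS)} condition of Kelso and Crawford \cite{KC} restricts this replacement: making some items more expensive never eliminates the demand for an item whose price stayed fixed. The condition is central to the existence of price-equilibria \cite{KC,GS}. Fujishige and Yang \cite{FY} showed that it is equivalent to an exchange inequality called \emph{\mconcy{}}.

Segal-Halevi, Hassidim and Aumann \cite{SHA} asked what a GS agent does when all the prices move at once. Their answer, which they applied to double auctions \cite{MIDA}, is the \emph{downward-demand-flow (DDF)} property. Informally:
\begin{center}
\textbf{An abandoned item whose price did not rise\\ is replaced by an item whose price fell by more.}
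\end{center}
Their main theorem states that every \mconc{} valuation has this property. Its proof, the only one known to us, first shows that the best bundles of different sizes are nested, by an induction with several cases. It then deduces a lemma on uniform price-changes, and finally passes from the old prices to the new ones through two intermediate price-vectors.

The statement needs one correction. In \cite{SHA}, the replacing item is required to lie outside \emph{all} the bundles that were optimal at the old prices. With ties, this can fail.

\begin{example}\label{exm:tie}
There are two items, $x$ and $y$. Alice values the empty bundle at \$0 and every other bundle at \$10. This is a unit-demand valuation, and it is both GS and \mconc{}.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline & Price of $x$ & Price of $y$ & Optimal bundles \\
\hline Old & \$5 & \$5 & $\{x\}$, $\{y\}$ \\
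\hline New & \$5 & \$4 & $\{y\}$ \\
\hline
\end{tabular}
\end{center}
Alice abandons $x$, whose price did not rise. But $y$ was already in an optimal bundle at the old prices, so Theorem 1 of \cite{SHA}, read literally, is false. (The last step of its proof finds an item outside one optimal bundle and treats it as lying outside all of them.) Still, if Alice held $\{x\}$, she does move downwards, to $\{y\}$. \qed
\end{example}

We therefore compare an arbitrary old optimal bundle with an arbitrary new one. In this form we prove the theorem for all prices, with its strict inequalities (Theorem \ref{thm:main}). The proof exchanges one item between the two bundles and observes that the old bundle cannot improve, while the new one must get worse. The printed statement follows when the demands are unique. More precisely, we recover each of its two parts at every price-vector at which that part is true (Corollary \ref{cor:items} and Section \ref{sec:ties}).

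Theorem \ref{thm:main} has the same hypothesis as the theorem of \cite{SHA}, and transfers to GS valuations through \cite{FY} in the same way. Section \ref{sec:gs} shows that even this citation can be avoided: it derives DDF from the definition of GS alone.

Our tools are familiar ones. Applying an exchange inequality to two optimal solutions is a standard device of discrete convex analysis \cite{Murota}; see \cite[Theorem 2.2]{GHS} for a recent use in comparative statics. Section \ref{sec:gs} draws on the geometric view of Baldwin and Klemperer \cite{BK}, in which the demand of a GS agent changes by single additions, removals and swaps. Such changes have been traced along a line of prices in work on contracts \cite{DEFK,BDFS}. Splitting a line at the point where two solutions tie goes back to Eisner and Severance \cite{ES}.

\section{Model and Notation}
We use the model of \cite{SHA}. An agent has a weakly-increasing valuation $u:2^M\to\mathbb{R}$ on the subsets (\emph{bundles}) of $M=\{1,\dots,m\}$. At a price-vector $p\in\mathbb{R}^M$, the net-utility of a bundle $X$ is $u_p(X):=u(X)-\sum_{x\in X}p_x$. The old prices are $p$, the new prices are $q$, and $\Delta:=q-p$.

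The \emph{null item} \nullitem{} always has price 0, so $\Delta_{\nullitem}=0$. We write $X+y$ and $X-y$ for adding and removing an item. Both equal $X$ when $y=\nullitem$.

\begin{definition}
A \textbf{$p$-demand} is a bundle that maximizes $u_p$. An item is \textbf{$p$-demanded} if it belongs to at least one $p$-demand. An item is \textbf{abandoned} if it is $p$-demanded and not $q$-demanded, and \textbf{discovered} if it is $q$-demanded and not $p$-demanded.
\end{definition}

\begin{definition}
A valuation is \textbf{GS} if, whenever $q\geq p$, no item $x$ with $\Delta_x=0$ is abandoned.
\end{definition}

\begin{definition}\label{def:ddf}
A valuation has the \textbf{bundle-DDF} property if the following hold for all $p,q$, every $p$-demand $P$ and every $q$-demand $Q$:

(a) If $x\in P$ is abandoned and $\Delta_x\leq 0$, then some $y\in Q\setminus P$ has $\Delta_y<\Delta_x$.

(b) If $x\in Q$ is discovered and $\Delta_x\geq 0$, then some $y\in P\setminus Q$ has $\Delta_y>\Delta_x$.
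\end{definition}
\noindent
The definition printed in \cite{SHA} asks instead for a discovered $y$ in (a) and an abandoned $y$ in (b). We call that version \textbf{item-DDF}. The two versions coincide when $P$ and $Q$ are the unique demands.

In both versions, interchanging the old and new prices negates $\Delta$ and turns (a) into (b). Hence it suffices to prove (a).

\section{$M^\natural$-concavity}
With the null item, the hypothesis of the theorem reads as follows.

\begin{definition}\label{def:mconc}
A valuation $u$ is \textbf{\mconc{}} if, for all bundles $P,Q$ and every $x\in P\setminus Q$, there is some $y\in (Q\setminus P)\cup\{\nullitem\}$ with:
\begin{align}\label{eq:exchange}
u(P-x+y)+u(Q+x-y)\geq u(P)+u(Q).
\end{align}
\end{definition}

\section{Downward Demand-Flow (Main Result)}
\begin{theorem}\label{thm:main}
Every \mconc{} valuation has the bundle-DDF property.
\end{theorem}
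\begin{proof}
Let $P$ be a $p$-demand, $Q$ a $q$-demand, and $x\in P$ an abandoned item with $\Delta_x\leq 0$. Then $x\notin Q$. Take $y$ as in (\ref{eq:exchange}), and let $P':=P-x+y$ and $Q':=Q+x-y$.

Since $P$ is a $p$-demand, $u_p(P')\leq u_p(P)$. Since $Q'$ contains the abandoned item $x$, $u_q(Q')<u_q(Q)$. Adding these inequalities and using (\ref{eq:exchange}):
\begin{align*}
0 &> u_p(P')-u_p(P)+u_q(Q')-u_q(Q)\\
  &= \big[u(P')+u(Q')-u(P)-u(Q)\big]+\Delta_y-\Delta_x \;\geq\; \Delta_y-\Delta_x .
\end{align*}
Hence $\Delta_y<\Delta_x\leq 0$. In particular $y$ is not the null item, so $y\in Q\setminus P$.
\end{proof}

\begin{corollary}\label{cor:items}
Let $u$ be \mconc{}.

(a) If the set of all $p$-demanded items is a $p$-demand (for example, if the $p$-demand is unique), then part (a) of item-DDF holds for this $p$ and every $q$.

(b) If the set of all $q$-demanded items is a $q$-demand, then part (b) of item-DDF holds for this $q$ and every $p$.
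\end{corollary}
\begin{proof}
For (a), apply Theorem \ref{thm:main} with $P$ equal to that set and with any $q$-demand $Q$. Every abandoned item is in $P$, and every item of $Q\setminus P$ is discovered. Part (b) is symmetric.
\end{proof}

\section{A Direct Proof from Gross-Substitutes}\label{sec:gs}
This section is independent of the previous two. We first prove a weak inequality by splitting the price-change in two, and then make it strict.

\begin{lemma}\label{lem:weak}
Let $u$ be GS, $P$ a $p$-demand, $Q$ a $q$-demand, and $x\in P\setminus Q$. Then $\Delta_y\leq\Delta_x$ for some $y\in(Q\setminus P)\cup\{\nullitem\}$.
\end{lemma}
\begin{proof}
Fix $u$ and $x$, and suppose there is a counterexample $(p,P,q,Q)$, so that:
\begin{align}\label{eq:counter}
\Delta_y>\Delta_x \qquad\text{for all } y\in(Q\setminus P)\cup\{\nullitem\}.
\end{align}
Choose one in which the symmetric difference $P\triangle Q$ has the fewest items. We adjust the prices twice, keeping it a counterexample.

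First, lower $p_x$ and raise $q_x$ by a positive amount small enough to preserve (\ref{eq:counter}). Since $x\in P\setminus Q$, $P$ is still a $p$-demand and $Q$ is still a $q$-demand, and now:
\begin{align}\label{eq:strict}
u_p(P)>u_p(Q), \qquad u_q(Q)>u_q(P).
\end{align}
Hence $u_r(P)=u_r(Q)$ at some $r=p+t\Delta$ with $0<t<1$.

Second, in each of $p,q,r$, subtract a constant $K>0$ from the prices in $P\cap Q$ and add $K$ to the prices outside $P\cup Q$. This does not change $\Delta$. All bundles $R$ with $P\cap Q\subseteq R\subseteq P\cup Q$ gain the same net-utility, and every other bundle gains at least $K$ less. So all the properties above are preserved, and for large $K$ every $r$-demand lies between $P\cap Q$ and $P\cup Q$.

\textbf{Case 1:} Some $r$-demand $R$ differs from both $P$ and $Q$. Then $P\triangle R$ and $R\triangle Q$ are proper subsets of $P\triangle Q$, and both $R\setminus P$ and $Q\setminus R$ are contained in $Q\setminus P$. The price-changes $r-p$ and $q-r$ are positive multiples of $\Delta$. So by (\ref{eq:counter}) there is a smaller counterexample: $(p,P,r,R)$ if $x\notin R$, and $(r,R,q,Q)$ if $x\in R$. This is a contradiction.

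\textbf{Case 2:} The $r$-demands are exactly $P$ and $Q$. Suppose $Q\setminus P$ contains two items. Starting from $r$, raise the price of one of them. Then $P$ becomes the only demand, so the other item is abandoned, contrary to GS. Hence $|Q\setminus P|\leq 1$, and likewise $|P\setminus Q|\leq 1$. Thus $Q=P-x+y$ for some $y\in(Q\setminus P)\cup\{\nullitem\}$. Adding the two inequalities in (\ref{eq:strict}) gives $\Delta_x>\Delta_y$, contradicting (\ref{eq:counter}).
\end{proof}

\begin{theorem}\label{thm:gs}
A valuation is GS if-and-only-if it has the bundle-DDF property.
\end{theorem}
\begin{proof}
Suppose $u$ is GS, and let $P,Q,x$ be as in Definition \ref{def:ddf}(a). At $q$, every bundle containing $x$ is strictly worse than $Q$. So $Q$ remains a demand when $q_x$ is lowered by a small $\varepsilon>0$. Lemma \ref{lem:weak}, applied with these lowered prices, gives $y\in(Q\setminus P)\cup\{\nullitem\}$ with $\Delta_y\leq\Delta_x-\varepsilon<\Delta_x\leq 0$. In particular, $y\neq\nullitem$.

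Conversely, suppose $u$ has the bundle-DDF property and $q\geq p$. If an item $x$ with $\Delta_x=0$ were abandoned, then part (a), applied to a $p$-demand containing $x$, would give an item with $\Delta_y<0$. There is no such item.
\end{proof}

\begin{remark}
As in \cite{SHA}, the auxiliary prices may be negative. Nothing changes if GS is assumed only at non-negative prices. Let $N$ be the set of items with $p_z<0$, and let $p^+$ be $p$ with these prices replaced by 0. Since $u$ is weakly-increasing, adding $N$ to a $p^+$-demand gives a $p^+$-demand. The $p$-demands are therefore exactly the $p^+$-demands that contain $N$, and the same items are demanded at $p$ and at $p^+$. So the GS condition for $(p^+,q^+)$ implies it for $(p,q)$.
\end{remark}

\section{Remarks on Ties}\label{sec:ties}
The condition in Corollary \ref{cor:items} is necessary, for any valuation. Suppose the set of $p$-demanded items is not a $p$-demand. Let $P$ be an inclusion-maximal $p$-demand, and let $x\notin P$ be a $p$-demanded item. Form $q$ by lowering the price of each item of $P$ by 1. Then $u_q(X)=u_p(X)+|X\cap P|$, so $P$ is the only $q$-demand. The item $x$ is abandoned with $\Delta_x=0$, and no item is discovered. Thus Corollary \ref{cor:items}(a) covers exactly those $p$ for which the printed part (a) holds for all $q$. The same goes for part (b).

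The printed wording is also valid at \emph{all} prices for an \mconc{} agent who breaks ties lexicographically, if ``demanded'' means ``in the chosen bundle''. Indeed, let $w_z:=2^z$, and suppose the agent always chooses the demand with the smallest total weight $w$. For small $\varepsilon>0$, the bundles chosen at $p$ and $q$ are the unique demands at $p+\varepsilon w$ and $q+\varepsilon w$. This pair of price-vectors has the same $\Delta$, and Theorem \ref{thm:main} applies to it.

\end{document}
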